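# Coupling Integer Polyhedra: Bounded, Logarithmic, and Linear Losses in Overlay Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlay optimization couples $K$ zero-one subproblems through forcing constraints $y^k\le x$ on shared base variables. The linear programming relaxation can be fractional even when it describes every subproblem exactly. We measure this loss by the *coupling ratio*, the smallest factor by which we must scale the base variables, holding the overlay variables fixed, to move every fractional solution into the integer hull. For every class of zero-one subproblems closed under Cartesian products, we show that the worst-case ratio behaves in one of three ways as $K$ grows. It converges to an integer, or it equals $(1+o(1))\ln K$, or it lies between $K/5$ and $K$. Three patterns in the faces of the subproblem polytopes determine which case holds, and one randomized heuristic attains the upper bounds in the first two cases. For classes that are also closed under taking faces, the same orders of growth govern the ordinary integrality gap, except in one case that we leave open. The upper bounds extend, with a harmonic-number loss, to exclusivity and bundle constraints with general integer base variables.

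## Introduction

Many planning models ask several services to share one infrastructure. Each service chooses a configuration, such as a route, a tree, or an assignment of customers, and the planner pays once for every facility that some service uses. We often know the convex hull of each service's configurations, and we obtain lower bounds by joining these descriptions with forcing constraints.

Balakrishnan, Magnanti, and Mirchandani [1994] named these models *overlay optimization problems* and bounded their linear programming (LP) gaps under several cost assumptions. They presented their bounds as a partial answer to a polyhedral question: how far can a polyhedron assembled from integral pieces lie from its integer hull? They also asked whether the analysis extends to exclusivity and bundle constraints.

The answer must depend on the pieces. Coupling assignment decisions loses a logarithmic factor, whereas coupling paths can lose a factor proportional to the number of services. We might expect other subproblems to produce the rates in between. This paper shows that they do not, provided that we charge the loss to the base variables alone and allow a service to consist of independent parts. No such class loses $\sqrt K$, or $\ln\ln K$, or even $2\ln K$.

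## 1. Problem definition and overview

Let $E$ be a finite set of **activities**. We identify subsets of $E$ with their incidence vectors, write $y(A)=\sum_{j\in A}y_j$, and write $A+j$ and $A-j$ for adding and removing an element. Given nonempty **overlay sets** $Y^1,\dots,Y^K\subseteq\{0,1\}^E$, base costs $a\ge0$, and overlay costs $b^k$, we consider:

**Problem [P]**

$$Z^*=\min\Big\{ax+\sum_{k=1}^K b^ky^k:\ y^k\in Y^k\text{ and }y^k\le x\text{ for all }k,\ x\text{ integer}\Big\}.$$

A base requirement that is preserved when we add activities, such as connectedness, is one more overlay with zero overlay cost.

The **coupled polyhedron** consists of the points $(x,y)$ with $y^k\in\operatorname{conv}Y^k$ and $y^k\le x$ for all $k$. Let $Z^{LP}$ be the optimal value over this polyhedron. Its **coupling ratio** is the smallest $\alpha\ge1$ such that, for each of its points $(x,y)$, the point $(\alpha x,y)$ lies in the convex hull of the solutions to [P]. The recession directions of that hull are the nonnegative changes in $x$. The condition on $(x,y)$ therefore has two equivalent forms:

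$$Z^*\le\alpha\,ax+\sum_k b^ky^k\quad\text{for all }a\ge0\text{ and all real }b^k;\tag{1.1}$$

$$\text{some random sets }S^k\in Y^k\text{ satisfy }\mathbb E S^k=y^k\text{ and }\Pr\Big[j\in\bigcup_kS^k\Big]\le\alpha x_j\text{ for all }j.\tag{1.2}$$

Thus $\alpha=1$ exactly when the coupled polyhedron is integral, and $Z^*\le\alpha Z^{LP}$ for all nonnegative costs. The union bound in (1.2) gives $\alpha\le K$.

A **class** $\mathcal C$ is a nonempty family of overlay sets that is closed under Cartesian products. Let $\alpha(K)$ be the supremum of the coupling ratio when each of the $K$ overlays is a copy of a member of $\mathcal C$, placed on any subset of the activities. This function is nondecreasing.

A **face** of $Y$ is the set of minimizers of a linear function over $Y$. A face of a face is again a face. We say that $Y$ **contains** a pattern if, for some face $F$ and activity set $A$, the family $\{S\cap A:S\in F\}$ equals that pattern. We use three patterns of **order** $n$, in which all the named activities are distinct:

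- the **simplex** $\{e_1\},\dots,\{e_n\}$;
- the **matching** $\{e_1,z_1\},\dots,\{e_n,z_n\}$; and
- the **star** $\emptyset,\{e_1,z\},\dots,\{e_n,z\}$, with *center* $z$ and *leaves* $e_i$.

A set that contains a pattern also contains it in every smaller order. A set that contains a matching or a star contains a simplex of the same order. The following cases are therefore exclusive and exhaustive. Our main result, Theorem 4, determines $\alpha(K)$ in each.

| Patterns contained in members of $\mathcal C$ | Coupling ratio |
|---|---|
| Simplices have largest order $\sigma$ | $\alpha(K)\le\sigma$ and $\alpha(K)\to\sigma$ |
| Simplices of every order, but stars and matchings of bounded order | $\alpha(K)=(1+o(1))\ln K$ |
| Stars or matchings of every order | $K/5\le\alpha(K)\le K$ |

Section 2 analyzes a randomized heuristic and obtains the logarithmic bound under a geometric condition that we call narrowness. Section 3, the main step, shows that excluding one star and one matching forces this condition in any dimension. Section 4 constructs worst-case examples, completes the classification, and treats the ratio $Z^*/Z^{LP}$ and more general linking constraints.

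We close this section by relating these results to earlier work. For general subproblems, Dey, Molinaro, and Wang [2018] proved a tight bound of $K$ for two-stage covering programs with $K$ scenarios, and Cifuentes, Dey, and Xu [2024] analyzed stronger decomposable duals. These bounds depend on how the blocks overlap, but not on the geometry of the blocks. Logarithmic bounds are known for particular subproblems. The closest is Young's [2000] harmonic bound of the form (1.1) for facility location, where each overlay is a simplex. Others concern submodular covering (Wolsey [1982]) and stochastic spanning trees (Dhamdhere, Ravi, and Singh [2005]). Correlated rounding (for example, Anari, Haqi, and Ma [2026]) preserves means as in (1.2), but controls pairwise differences instead of the union. We know of no previous classification that covers arbitrary zero-one subproblems.

We also borrow several techniques. The heuristic combines a common random threshold (Bertsimas, Teo, and Vohra [1999]) with sampling and alteration (Srinivasan [2001], Chekuri and Quanrud [2019]). Its analysis adapts the Poisson clock argument of Calinescu, Chekuri, Pál, and Vondrák [2007]. The simplex examples are standard set covering examples, and the star example adapts a random graph of Pyber, Rödl, and Szemerédi [1995].

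## 2. Performance Analysis of a Randomized Overlay Heuristic

### 2.1 The Sample and Complete heuristic

Fix a point $(x,y)$ of the coupled polyhedron, and let $L_u=\{j:x_j\ge u\}$. The heuristic has two parameters, $t\ge0$ and $u_0\in(0,1]$.

*Step 1 (Sample).* Form $R_t$ by including each activity $j$ independently with probability $1-\exp(-tx_j)$. Independently draw $u$ uniformly from $[0,u_0]$. Install $R=R_t\cup L_u$.

*Step 2 (Complete).* For each $k$, select and install a minimizer of

$$V^k(R)=\min_{S\in Y^k}\{b^k(S)+a(S\setminus R)\}.$$

The heuristic solves one linear optimization problem over each overlay set. Its expected cost, and hence $Z^*$, is at most

$$(t+1/u_0)\,ax+\sum_k\mathbb E\,V^k(R).\tag{2.1}$$

We now bound the last term for a single overlay, omitting the superscript $k$. These bounds use only $y\in\operatorname{conv}Y$ and $y\le x$. Note that $V$ is nonincreasing in $R$.

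### 2.2 Overlays without large simplices

Suppose $Y$ contains no simplex of order greater than $\sigma\ge1$.

We begin with an observation that we reuse later. Let $Q$ be a face, and let $J$ be a nonempty set of activities, each of which occurs in some member of $Q$. Define

$$\delta=\max_{q\in\operatorname{conv}Q}\ \min_{j\in J}q_j>0,$$

and let $q$ attain the maximum. The minimax theorem provides a probability vector $\omega$, with support $A\subseteq J$, such that

$$\omega(S)\le\delta\text{ for all }S\in Q,\qquad q_j=\delta\text{ for all }j\in A.\tag{2.2}$$

Take $J$ to be all the activities that occur in $Q$. The point $q$ lies in the hull of the face $Q'=\{S\in Q:\omega(S)=\delta\}$, and every member of $Q'$ meets $A$. Let $B\subseteq A$ be a minimal set that meets every member of $Q'$. Then $1\le q(B)=|B|\delta$. The members of $Q'$ that meet $B$ exactly once form a face, and by minimality every element of $B$ occurs in this face. It thus exhibits a simplex of order $|B|$, and so $\delta\ge1/\sigma$. Consequently, *the hull of every face has a point $q$ with $q_j\ge1/\sigma$ for every activity that occurs in the face.*

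We use these points to write $y=\int_0^1q(\tau)\,d\tau$. At time $\tau<1$, define the normalized residual

$$\bar y(\tau)=\frac{y-\int_0^\tau q(s)\,ds}{1-\tau}.$$

Let $Q$ be the smallest face whose hull contains this residual. Use the corresponding point $q$ until the residual reaches the relative boundary of $\operatorname{conv}Q$, or until $\tau=1$, and then repeat. The faces strictly decrease, so the process has finitely many phases. The normalized residual stays bounded, so the final integral equals $y$.

If $q_j(\tau)>0$, then $j$ occurs in all earlier faces, and so $y_j\ge\tau/\sigma$. Draw $\tau$ uniformly from $[0,1]$, and then draw $S\in Y$ with conditional mean $q(\tau)$. We obtain

$$\mathbb E S=y,\qquad S\subseteq\{j:y_j\ge\tau/\sigma\}.\tag{2.3}$$

With $t=0$ and $u_0=1/\sigma$, it follows that $\mathbb E V(R)\le by$. The bound (2.1) then gives (1.1) with $\alpha=\sigma$.

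If $\sigma=1$, then (2.3) forces $S=\{j:y_j\ge\tau\}$ almost surely. Taking $y$ to be the midpoint of two members shows that $Y$ is a **lattice**, that is, closed under union and intersection. Conversely, the faces of a lattice are lattices, so none exhibits a simplex of order 2. We have proved the following result.

**Theorem 1:**
*If no overlay set contains a simplex of order greater than $\sigma\ge1$, then the coupling ratio is at most $\sigma$. An overlay set satisfies this condition with $\sigma=1$ if and only if it is a lattice.*

### 2.3 Narrow overlays

Fix $v\in Y$. The **new** activities of a member $S$ are those in $S\setminus v$. We call $S$ **short** if it has at most one new activity. A face containing $v$ is **long at $v$** if it has no short member other than $v$.

For $C\ge1$, we say that $Y$ is **$C$-narrow** if the following holds: whenever a face $Q$ is long at some $v$, its hull has a point $q$ with $q_j\ge1/C$ for every activity $j\notin v$ that occurs in $Q$. Throughout this subsection, assume that $Y$ is $C$-narrow.

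#### 2.3.1 Decomposing a fractional overlay

Fix any $v\in Y$. The cone generated by the vectors $S-v$, $S\in Y$, is pointed, and its faces correspond to the faces of $Y$ that contain $v$. Start with $d=y-v$ and a clock at zero. While $d\ne0$, let $Q\ni v$ be the smallest face whose cone contains $d$.

*Case 1: $Q$ has a short member $S\ne v$.* Subtract from $d$ the largest multiple of $S-v$ that keeps $d$ in the cone.

*Case 2: $Q$ is long at $v$.* Take the point $q$ provided by narrowness. Subtract the largest multiple $\lambda(q-v)$ that keeps $d$ in the cone. Advance the clock by $\lambda$, setting $q(\tau)=q$ on this interval.

Each step makes $Q$ strictly smaller. The process therefore ends with

$$y-v=\sum_{S\text{ short}}\lambda_S(S-v)+\int_0^T(q(\tau)-v)\,d\tau,\qquad\lambda_S\ge0.\tag{2.4}$$

Every term is nonnegative on the coordinates outside $v$. If $j\notin v$ and $q_j(\tau)>0$, then $j$ occurs in all earlier faces, and so $y_j\ge\tau/C$. Hence $T\le C$, and $q(\tau)$ is a convex combination of members whose new activities lie in $L_{\tau/C}$.

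#### 2.3.2 Bounding the completion cost

Fix $R\subseteq E$, and let $v$ attain $V(R)$. Set $g_j=V(R)-V(R+j)\ge0$ and $b'=b+g$. For $j\in R$ we have $g_j=0$, and for $j\in v\setminus R$ we have $g_j=a_j$. So $b'$ agrees on $v$ with the prices that define $V(R)$. In particular, $b'(v)=V(R)$, and $b'(S)\ge V(R)$ for every member $S\subseteq v$. Similarly,

$$b'(S)\ge V(R+j)+g_j=V(R)\quad\text{if }S\setminus v=\{j\},$$

$$b'(S)\ge V(R\cup L_u)\quad\text{if }S\setminus v\subseteq L_u.$$

Multiply (2.4) by $-b'$. The short terms contribute at most zero. Since $gy\le gx$, we obtain

$$V(R)-by\ \le\ \sum_jx_j\,[V(R)-V(R+j)]+C\int_0^1[V(R)-V(R\cup L_u)]\,du.\tag{2.5}$$

#### 2.3.3 Worst-case performance of the heuristic

Fix $\varepsilon\in(0,1)$ and set $u_0=\varepsilon/C$. Regard $R_t$ as the set of activities whose independent Poisson clocks, with rates $x_j$, have rung by time $t$. Define

$$w(t)=\mathbb E V(R_t\cup L_{u_0})-by,\qquad\varphi(t)=\frac1{u_0}\int_0^{u_0}\mathbb E V(R_t\cup L_u)\,du-by.$$

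We wish to bound $\varphi(t)$. This function is nonincreasing and satisfies $\varphi\le w$.

Apply (2.5) to $R=R_t\cup L_{u_0}$ and take expectations. The sum becomes $-w'(t)$, and the integrand vanishes for $u\ge u_0$. Thus $w\le-w'+\varepsilon(w-\varphi)$, or

$$w'\le-(1-\varepsilon)w-\varepsilon\varphi.$$

If $\varphi(t)>0$, then $\varphi$ is positive throughout $[0,t]$, and so $\varphi(t)\le w(t)\le\exp(-(1-\varepsilon)t)\,w(0)$. Moreover, $w(0)\le V(\emptyset)-by\le ay$. Whatever the sign of $\varphi(t)$, the set $R$ chosen by the heuristic therefore satisfies

$$\mathbb E V(R)\le by+\exp(-(1-\varepsilon)t)\,ay.\tag{2.6}$$

For $K\ge2$, set $t=(\ln K)/(1-\varepsilon)$. Then (2.1) and (2.6) give (1.1) with

$$\alpha=\frac{\ln K}{1-\varepsilon}+\frac C\varepsilon+1.$$

Choosing $\varepsilon=\sqrt C/(\sqrt C+\sqrt{\ln K})$ yields our second bound.

**Theorem 2:**
*If all $K$ overlay sets are $C$-narrow, then the coupling ratio is at most*

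$$\big(\sqrt{\ln K}+\sqrt C\big)^2+1.$$

## 3. Overlays without Large Stars or Matchings

Throughout this section, $Y$ contains no star and no matching of order $n$. We show that $Y$ is $C$-narrow for a constant $C$ that depends only on $n$. A **transversal** of a face is a set of activities that meets every member of the face.

### 3.1 Two consequences of excluding stars

Let $F$ be a face, $A$ a set of activities, and $z\notin A$.

**Property A.** *Suppose that every member of $F$ containing $z$ meets $A$, and that some member avoids $A+z$. Then some subset of $A$ with fewer than $n$ elements meets every member containing $z$.*

To see this, take a minimal subset $A'\subseteq A$ that meets every member containing $z$. The inequality $y(A')\ge y_z$ is valid on $F$. It is tight at the member that avoids $A+z$. By minimality, each $e\in A'$ is the only element of $A'$ in some member containing $z$, and this member is also tight. The tight face exhibits a star of order $|A'|$, so $|A'|<n$.

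**Property B.** *Suppose that every member of $F$ has exactly one element of $A$, and that some member avoids $z$. Then fewer than $n$ elements of $A$ occur in $F$ but only together with $z$.*

Indeed, let $A'$ consist of these elements. The inequality $y_z\ge y(A')$ is valid on $F$. It is tight at the members that avoid $z$ and at those that meet $A'$. Again the tight face exhibits a star of order $|A'|$.

### 3.2 Finding a small transversal

We next establish the following statement.

**Property C.** *There is an integer $m$, depending only on $n$, with this property. Let $J$ be a transversal of a face $F$. Suppose each $e\in J$ has a set of **partners** $N_e\subseteq J-e$, with $|N_e|<n$, that meets every member of $F$ containing $e$. Then $J$ contains a transversal of $F$ with fewer than $m$ elements.*

Let $B\subseteq J$ be a transversal of minimum cardinality, and suppose that $|B|\ge m$. We will forbid partners one at a time, and show that some element of $B$ remains usable after all its partners are forbidden. This will be a contradiction.

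#### 3.2.1 Interchangeable activities

Choose $D\subseteq B$ with $|D|=s$, where $s$ depends only on $n$ and is specified in Section 3.2.4. Let

$$W=\Big(\bigcup_{e\in D}N_e\Big)\setminus B,\qquad h=ns+1>|W|.$$

Consider the subsets $T$ of $B\setminus(D\cup\bigcup_{e\in D}N_e)$ with $|T|\le h$. Color $T$ by the family of sets $\pi\subseteq D\cup W$ for which some $S\in F$ has $S\cap(B\cup W)=\pi\cup T$. The number of colors is bounded in terms of $n$.

Ramsey's [1930] theorem states that, given a bounded number of colors on the subsets of size at most $h$, every sufficiently large ground set has a subset of any prescribed size on which color depends only on cardinality. We choose $m$ large enough to obtain such a subset $G$ with $|G|=h+n$.

For $U\subseteq W$, let $F_U$ consist of the members of $F$ that avoid both $U$ and $B\setminus(D\cup G)$. Our choice of $G$ gives an **exchange rule**:

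> If $S\in F_U$ and $|S\cap G|\le h$, then for every $T\subseteq G$ with $|T|=|S\cap G|$, some $S'\in F_U$ has $S'\cap G=T$ and agrees with $S$ on $D\cup W$.

Define

$$r(U)=\min\{|S\cap G|:S\in F_U,\ S\cap D=\emptyset\}.$$

For $T\subseteq G$ with $|T|=h$, the set $(B\setminus T)\cup U\subseteq J$ is smaller than $B$, so some member of $F$ avoids it. Hence $F_U$ is a nonempty face and $r(U)\le h$. Since $B$ is a transversal, $r(U)\ge1$. The function $r$ is nondecreasing in $U$.

We call $e\in D$ **alive at $U$** if some $S\in F_U$ has $S\cap D=\{e\}$ and $|S\cap G|<r(U)$. By the minimality of $B$, every element of $D$ is alive at $\emptyset$. On the other hand,

$$e\text{ is not alive at any }U\supseteq N_e\setminus B,\tag{3.1}$$

because the required member $S$ would contain $e$ and avoid $N_e$. In particular, $N_e\setminus B$ is nonempty.

#### 3.2.2 Losing an element does not change $r$

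We claim that, for $z\in W$,

$$\text{if }e\text{ is alive at }U\text{ but not at }U+z,\text{ then }r(U+z)=r(U).\tag{3.2}$$

Suppose instead that $r'=r(U+z)>r=r(U)$. Restrict $F_U$ to the members that avoid $D-e$. Let $\ell<r$ be the minimum of $|S\cap G|$ over those that contain $e$. On this face, minimize

$$y(G)+(r'-r+\tfrac12)\,y_z+(r-\ell-\tfrac12)\,y_e.$$

The definitions give the following lower bounds.

| $S\cap\{e,z\}$ | Size of $S\cap G$ | Objective value |
|---|---|---|
| $\emptyset$ | $\ge r'$ | $\ge r'$ |
| $\{z\}$ | $\ge r$ | $\ge r'+1/2$ |
| $\{e\}$ | $\ge r'$ | $\ge r'+1/2$ |
| $\{e,z\}$ | $\ge\ell$ | $\ge r'$ |

The first bound is attained by the definition of $r'$. The last is attained because the third row forces a member attaining $\ell$ to contain $z$. The optimal face thus has two types of members. Those of the first type avoid $z$ and have $r'$ elements of $G$. Those of the second type contain $z$ and have $\ell$ elements of $G$. By the exchange rule, all subsets of $G$ of these sizes occur.

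Choose disjoint sets $G_0,G_1\subseteq G$ with $|G_0|=\ell$ and $|G_1|=r'-\ell-1\ge1$. Restrict the face to the members that contain $G_0$, and then maximize $y(G_1)+|G_1|\,y_z$. The maximum is $|G_1|$. The maximizers of the second type meet $G$ exactly in $G_0$. Those of the first type contain $G_0\cup G_1$ and exactly one further element of $G$, for which all $|G|-r'+1>n$ choices occur.

Taking these choices as leaves, and any element of $G_1$ as the center, we obtain a forbidden star. This proves (3.2).

#### 3.2.3 Each deletion loses few elements

Given $U$, fix $G_U\subseteq G$ with $|G_U|=r(U)-1$, and let $A_U=D\cup(G\setminus G_U)$. By the definition of $r(U)$, every member of $F_U$ meets $A_U$. Let $\Phi_U$ consist of those that meet $A_U$ exactly once.

Suppose $U\subseteq U'\subseteq W$ and $r(U')=r(U)$. The exchange rule shows that some member of $\Phi_U$ avoids $U'$. In particular, $\Phi_U$ is a face. The same rule shows that

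$$e\in D\text{ is alive at }U'\iff e\text{ lies in a member of }\Phi_U\text{ that avoids }U'.\tag{3.3}$$

If some element is alive at $U$ but not at $U+z$, then (3.2) lets us take $U'=U+z$. Property B, applied to $\Phi_U$ and $A_U$, now gives

$$\text{fewer than }n\text{ elements are alive at }U\text{ but not at }U+z.\tag{3.4}$$

#### 3.2.4 Many elements survive the loss of a partner

For a positive integer $c$, set

$$\eta=\frac1{n2^{n+1}},\qquad p=\frac c\eta,\qquad f(c)=(p+n)\Big(1+\frac n\eta\Big).$$

Suppose $D_0\subseteq D$ consists of $f(c)$ elements that are alive at $U$. Assign any activity $z_e\in W$ to each $e\in D_0$, and write $U(I)=U\cup\{z_e:e\in I\}$. We claim that

$$\text{for some }I\subseteq D_0,\text{ at least }c\text{ elements of }I\text{ are alive at }U(I).\tag{3.5}$$

Suppose not. Sample from $D_0$, uniformly and without replacement, a set $I_\emptyset$ of $p$ elements followed by elements $e_1,\dots,e_n$. For $M\subseteq\{1,\dots,n\}$, let $I_M=I_\emptyset\cup\{e_i:i\in M\}$. Fix $M$ and $i\notin M$.

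- Given $I_{M+i}$, the element $e_i$ is uniform in this set. Since (3.5) fails, $e_i$ is alive at $U(I_{M+i})$ with probability at most $c/p=\eta$.
- Given $I_M$, the element $e_i$ is uniform among at least $f(c)-p-n$ others. By (3.4), at most $n(p+n)$ of them are not alive at $U(I_M)$. So $e_i$ fails to be alive at $U(I_M)$ with probability at most $\eta$.

There are $n2^{n-1}$ pairs $(M,i)$, so these events have total probability at most $1/2$. Fix an outcome in which, for every pair, $e_i$ is alive at $U(I_M)$ and not at $U(I_{M+i})$. The activities $z_i=z_{e_i}$ are then distinct. By (3.2), all the sets $U(I_M)$ have the same value of $r$.

Apply (3.3) to the face $\Phi_{U(I_\emptyset)}$. Taking $M=\emptyset$ shows that every member containing $e_i$ contains $z_i$. Taking $M$ to be all indices except $i$ shows that some member contains $e_i$ and no other $z_j$.

Restrict this face to the members that contain one of $e_1,\dots,e_n$, and then minimize the number of activities $z_i$ used. The resulting face exhibits a matching of order $n$. This contradiction proves (3.5).

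Finally, let $s$ be the result of applying $f$ to 1 a total of $n$ times. Starting with $D$ and $U=\emptyset$, apply (3.5) $n$ times, each time to the survivors and the set $U(I)$ from the preceding round. Over these rounds, let $z_e$ run through $N_e\setminus B$, with repetitions as needed. We end with an element $e$ that is alive at a set containing $N_e\setminus B$. This contradicts (3.1) and proves Property C.

### 3.3 Narrowness

Let $Q\ne\{v\}$ be a face that is long at $v$, and let $J$ be the set of activities outside $v$ that occur in $Q$. Take $\delta$, $q$, $\omega$, and $A$ as in (2.2). We show that $\delta\ge1/(nm)$.

Consider the vectors $d$ in the cone generated by $Q-v$ that satisfy $d_j=1$ for all $j\in A$. The vector $(q-v)/\delta$ is one of them. Choose one that minimizes $d(J)$, and let $Q_0\ni v$ be the smallest face whose cone contains it. Every member $S\ne v$ of $Q_0$ meets $A$, since otherwise subtracting a small multiple of $S-v$ would decrease $d(J)$.

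Let $\theta$ be the largest number for which $y^*=v+\theta d$ lies in $\operatorname{conv}Q_0$. Every $j\in A$ has $y^*_j=\theta=\omega y^*\le\delta$. For $j\in J\setminus A$, apply Property A to $Q_0$, with $v$ as the member avoiding $A+j$. It gives a valid inequality $y_j\le y(A')$ with $A'\subseteq A$ and $|A'|<n$. Hence

$$y^*_j\le n\delta\quad\text{for all }j\in J.\tag{3.6}$$

Let $F$ be the smallest face whose hull contains $y^*$. By the maximality of $\theta$, $v\notin F$. So $J$ is a transversal of $F$.

Because $Q$ is long, every member of $Q$ containing $e\in J$ also meets $J-e$, while $v$ avoids $J$. Property A, applied to $Q$, therefore supplies the partner sets that Property C requires for $F\subseteq Q$. We obtain a transversal $B\subseteq J$ of $F$ with $|B|<m$. By (3.6), $1\le y^*(B)\le mn\delta$, as claimed.

**Theorem 3:**
*For every $n$ there is a constant $C(n)$ such that every overlay set containing no star and no matching of order $n$ is $C(n)$-narrow.*

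## 4. Worst-case Examples and the Classification

To use a pattern in an example, we take a member of $\mathcal C$ that contains it and assign private activities to all its other coordinates. We choose the fractional overlay in the hull of the face that exhibits the pattern. Any random member with this mean lies in the face almost surely. The same holds for each factor of a product. We set $x=\max_ky^k$ coordinatewise. When applying (1.2), we may therefore work with the patterns alone.

### 4.1 Simplex examples

Suppose a simplex of order $\sigma$ is available. Take $N$ activities, and place one overlay on each subset of size $\sigma$, with value $1/\sigma$ on each of its elements. Every solution uses at least $N-\sigma+1$ activities, while $\sum_jx_j=N/\sigma$. Letting $N$ grow shows that $\lim_K\alpha(K)\ge\sigma$.

Now suppose simplices of every order are available. For large $K$, let $n=\lceil\ln^2K\rceil$ and $t=\ln K-5\ln\ln K$. Take $n^2$ activities, and place the $K$ overlays on independent uniform subsets of size $n$, with value $1/n$ on each element. Then $\sum_jx_j\le n$. A fixed set of at most $tn$ activities misses a given subset with probability at least

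$$\Big(1-\frac t{n-1}\Big)^n\ge\exp(-t-2).$$

It therefore meets all $K$ subsets with probability at most $\exp(-\mathrm e^{-2}\ln^5K)$. There are only $2^{n^2}=\exp(O(\ln^4K))$ sets. So, for some placement, every solution uses more than $tn$ activities, and

$$\alpha(K)\ge\ln K-5\ln\ln K.\tag{4.1}$$

### 4.2 Matching example

Suppose matchings of every order are available, and let $K\ge2$. There are $K$-regular graphs of arbitrarily large girth (Erdős and Sachs [1963]). Passing to the bipartite double cover gives a $K$-regular bipartite graph with no cycle of length at most $K$. Let it have $2n$ nodes, and partition its edges into $K$ perfect matchings.

The nodes are the activities. Each overlay selects one edge from its perfect matching, and the fractional solution gives every node the value $1/n$. The $K$ selected edges are distinct and form a forest, so they use at least $K+1$ nodes. Since $\sum_jx_j=2$,

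$$\alpha(K)\ge(K+1)/2.\tag{4.2}$$

### 4.3 Star example

Suppose stars of every order are available. We show that $\alpha(K)\ge K/5$, and so we may assume $K>5$. Set

$$\Lambda=8K^2,\qquad n_1=1,\qquad n_{\ell+1}=(K\Lambda n_\ell)^2,\qquad N=n_K.$$

Take $K$ disjoint groups $G_1,\dots,G_K$ of $N$ leaves each. For each **level** $\ell=1,\dots,K$, take a separate set of $N/n_\ell$ centers. Let $\psi_\ell$ map all the leaves to these centers so that each center receives exactly $n_\ell$ leaves from each group.

A level $\ell$ center and its leaves in $G_i$ form a star, which we assign to overlay $i+\ell\pmod K$. The stars assigned to one overlay are disjoint, and the overlay is their product. Give each leaf the value $1/N$ and each level $\ell$ center the value $n_\ell/N$. The leaves have total $x$-value $K$, and so do the centers. Call a star **active** if its selected set is nonempty. For any random solution as in (1.2), the expected number of active stars is $K^2$.

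**Choosing the maps.** Let $X$ be a set of $s\ge1$ leaves. Call level $\ell$ *fine* if $n_\ell\le\sqrt{N/s}/\Lambda$, and *coarse* if $n_\ell\ge K^2N/s$. By the recurrence for $n_\ell$, at most one level is neither. We claim that we can choose the maps so that every $X$ satisfies

$$\sum_{\ell\text{ fine}}\big(s-|\psi_\ell(X)|\big)\le2s.\tag{4.3}$$

Choose the maps uniformly and independently for all groups and levels. If a fine level exists, then $s\le N/2$. Expose the images of the leaves in $X$ at the fine levels one at a time. The left side of (4.3) counts the exposures that repeat an earlier center. Given the past, each exposure does so with probability at most

$$\frac{sn_\ell}{N-s}\le\frac2\Lambda\sqrt{\frac sN}.$$

There are at most $Ks$ exposures. The probability that some $X$ of size $s$ violates (4.3) is thus at most

$$\binom{KN}s\binom{Ks}{2s}\Big(\frac{4s}{\Lambda^2N}\Big)^s\le\Big(\frac{\mathrm e^3K^3}{\Lambda^2}\Big)^s\le3^{-s}.$$

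These probabilities sum to at most $1/2$, which proves the claim.

**Counting active stars.** Consider a solution that uses a set $X$ of $s\ge1$ leaves and uses $c$ centers. Active stars at the same level use distinct leaves.

- By (4.3), the fine levels have at most $c+2s$ active stars.
- Each coarse level has only $KN/n_\ell\le s/K$ stars, so the coarse levels contribute at most $s$.
- The remaining level, if there is one, contributes at most $s$.

The total is at most $c+4s$, and this bound is trivial when $s=0$. By (1.2), both $c$ and $s$ have expectation at most $\alpha(K)K$. Hence $K^2\le5\alpha(K)K$, or

$$\alpha(K)\ge K/5.\tag{4.4}$$

### 4.4 The classification

Combining Theorems 1 to 3 with these examples gives our main result.

**Theorem 4:**
*Let $\mathcal C$ be a class of zero-one overlay sets, closed under Cartesian products. Exactly one of the following holds.*

*(i) The simplices contained in members of $\mathcal C$ have a largest order $\sigma$, where we take $\sigma=1$ if there are none. Then $\alpha(K)\le\sigma$ for all $K$, and $\alpha(K)\to\sigma$. In particular, all the coupled polyhedra are integral if and only if every member of $\mathcal C$ is a lattice.*

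*(ii) The simplices have unbounded order, but the stars and matchings have bounded order. Then, for a constant $C$ depending on the class and all sufficiently large $K$,*

$$\ln K-5\ln\ln K\le\alpha(K)\le\big(\sqrt{\ln K}+\sqrt C\big)^2+1.$$

*(iii) The stars or the matchings have unbounded order. Then $K/5\le\alpha(K)\le K$ for all $K$.*

Let us apply the theorem to some familiar subproblems.

**Vertex covers of bipartite graphs** belong to case (i) with $\sigma=2$. Complementing the variables on either side produces a lattice, so a simplex has at most one activity on each side. A single edge gives a simplex of order 2.

**Spanning trees** belong to case (ii). Adjacent trees differ by one exchange, so the only long faces are single points and Theorem 2 applies. Parallel edges give simplices of every order.

**Paths and Steiner trees**, with each overlay having its own network, belong to case (iii). A network of $n$ parallel two-edge routes gives a matching. Even paths through ladders joined in series belong to this case. A shortest path between opposite corners of a ladder uses exactly one rung, and it uses the rail edge at its origin exactly when it skips the first rung. This is a star.

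Neither excluded pattern is redundant. Products of stars contain no matching of order 2, and products of matchings contain no star of order 2.

### 4.5 The ordinary LP gap

Let $\nu(K)$ be the supremum of $Z^*/Z^{LP}$ over instances from $\mathcal C$ with nonnegative costs, reading $0/0$ as 1. We always have $\nu(K)\le\alpha(K)$.

If $\mathcal C$ is closed under taking faces, we can use the faces themselves as overlays in Sections 4.1 and 4.2. Give the pattern activities unit base cost, and set all other costs to zero. The counts in those sections hold for every feasible solution, so they bound $\nu(K)$ from below.

**Corollary 5:**
*Suppose $\mathcal C$ is closed under products and faces. Then $\nu(K)\to\sigma$ in case (i), and $\nu(K)=(1+o(1))\ln K$ in case (ii). If the matchings have unbounded order, then $(K+1)/2\le\nu(K)\le K$.*

The star example relies on preserving the overlay means. The corollary therefore does not determine $\nu(K)$ when the stars have unbounded order and the matchings do not.

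### 4.6 Exclusivity and bundle constraints

Suppose that each activity $j$ has a family of **bundles**. These are sets of at most $\beta$ overlays that together cover all the overlays. Replace the forcing constraints by

$$\sum_{k\in B}y^k_j\le x_j\quad\text{for every bundle }B\text{ of }j.$$

Here $x_j$ is a general integer that counts the facilities installed. Exclusivity constraints correspond to $\beta=2$. We define the coupling ratio as before, and (1.1) still characterizes it. Let $H_\beta=1+\frac12+\dots+\frac1\beta$.

We modify Step 1 of the heuristic. Give each activity a Poisson number of **marks**, with mean $t$, each uniform on $[0,1]$. Give all activities one further common mark, uniform on $[0,u_0]$. Let $R^k$ contain $j$ if some mark of $j$ is at most $y^k_j$. Then $R^k$ has the distribution of Section 2.1, with $y^k$ in place of $x$. Our bounds on $\mathbb EV^k(R^k)$ therefore continue to hold. In Step 2, each overlay pays for its own facility at every activity that it uses outside $R^k$.

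A mark with value $u$ admits at most $\min\{\beta,\lfloor x_j/u\rfloor\}$ overlays from any one bundle, and

$$\int_0^\infty\min\{\beta,\lfloor x_j/u\rfloor\}\,du=H_\beta x_j.$$

Supporting all the sets $R^k$ thus requires at most $H_\beta(t+1/u_0)x_j$ facilities at $j$ in expectation. The same parameter choices as before give the following extension.

**Corollary 6:**
*With bundles of size at most $\beta$ and general integer base variables, the coupling ratio is at most $H_\beta\sigma$ in case (i) of Theorem 4, and at most $H_\beta(\sqrt{\ln K}+\sqrt C)^2+1$ in case (ii).*

Forcing constraints are singleton bundles, so the lower bound of case (iii) persists. Since $H_\beta\le1+\ln K$, the same two excluded patterns separate a worst-case loss of $O(\ln^2K)$ from a linear one, even when we allow arbitrary bundles.

## 5. Concluding Remarks

For product-closed classes, the growth of the coupling ratio depends only on which of three patterns appear in arbitrarily large orders. A choice among many single activities costs a logarithmic factor. The loss becomes linear when each alternative also needs a second activity, either its own (a matching) or a common optional one (a star). When neither of these occurs, independent sampling and one common threshold suffice.

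Several questions remain. First, does every class that is closed under products and faces, and has matchings of bounded order, satisfy $\nu(K)=O(\ln K)$? A positive answer would complete Corollary 5. Second, our constant $C(n)$ comes from Ramsey's theorem and is very large. It affects only a lower-order term, but a polynomial bound would make the result more useful for moderate $K$. Third, our lower bounds concern the relaxation, and we have not proved corresponding hardness of approximation. Finally, Corollary 6 permits several facilities per activity. With binary base variables, exclusivity constraints include the disjoint paths problem, and a comparable theory would need an assumption that guarantees feasibility.

## References

ANARI, N., A. HAQI, and E. MA. 2026. On Rounding on the Hypersimplex. arXiv:2606.00996.

BALAKRISHNAN, A., T. L. MAGNANTI, and P. MIRCHANDANI. 1994. Heuristics, LPs, and Trees on Trees: Network Design Analyses. Working Paper OR 292-94, Massachusetts Institute of Technology, Cambridge.

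BERTSIMAS, D., C. TEO, and R. VOHRA. 1999. On Dependent Randomized Rounding Algorithms. *Oper. Res. Letters*, **24**, 105-114.

CALINESCU, G., C. CHEKURI, M. PÁL, and J. VONDRÁK. 2007. Maximizing a Submodular Set Function Subject to a Matroid Constraint. *Proc. of the Conference on Integer Programming and Combinatorial Optimization*.

CHEKURI, C., and K. QUANRUD. 2019. On Approximating (Sparse) Covering Integer Programs. *Proc. of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1807.11538.

CIFUENTES, D., S. S. DEY, and J. XU. 2024. Lagrangian Dual with Zero Duality Gap that Admits Decomposition. arXiv:2411.12085.

DEY, S. S., M. MOLINARO, and Q. WANG. 2018. Analysis of Sparse Cutting Planes for Sparse MILPs with Applications to Stochastic MILPs. *Math. of Oper. Res.*, **43**, 304-332.

DHAMDHERE, K., R. RAVI, and M. SINGH. 2005. On Two-Stage Stochastic Minimum Spanning Trees. *Proc. of the Conference on Integer Programming and Combinatorial Optimization*.

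ERDŐS, P., and H. SACHS. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, **12**, 251-257.

PYBER, L., V. RÖDL, and E. SZEMERÉDI. 1995. Dense Graphs without 3-Regular Subgraphs. *J. Combin. Theory (Series B)*, **63**, 41-54.

RAMSEY, F. P. 1930. On a Problem of Formal Logic. *Proc. London Math. Soc.*, **30**, 264-286.

SRINIVASAN, A. 2001. New Approaches to Covering and Packing Problems. *Proc. of the ACM-SIAM Symposium on Discrete Algorithms*.

WOLSEY, L. A. 1982. An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem. *Combinatorica*, **2**, 385-393.

YOUNG, N. E. 2000. K-Medians, Facility Location, and the Chernoff-Wald Bound. *Proc. of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:cs/0205047.
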